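\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ga}{\gamma}
\newcommand{\sig}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{{\cal S}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip}
\begin{document}

\title{The confinement threshold for the gap probability of a one-dimensional gas model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ particles on the half line with pair repulsion $|x-y|^{-\ga}$, $0<\ga<1$, at fixed temperature, in a fixed confining potential $u$ which is nondecreasing and locally absolutely continuous. We prove that the probability of a gap at the wall can be rescaled to converge to ${\rm e}^{-\cS}$ as $N\to\infty$ if and only if $\int_1^\infty u(x)x^{-(3-\ga)/2}dx$ diverges. Otherwise the gas converges without rescaling and the gap law is not exponential. For concave $u$ with $xu'(x)$ increasing to infinity, we find the leading behaviour of the scaling variable in the first case, and of the logarithm of the large gap probability in the second.
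\end{abstract}

\head{Introduction}

The local eigenvalue statistics of a large random matrix do not depend on the confining potential, provided the potential is strong enough. This proviso came to attention in the theory of disordered conductors, where ensembles with potentials growing like $\ln^2x$ were proposed for the approach to the mobility edge \cite{MCIN}. For the potentials $|x|^\alpha$ on the line, universality at the origin is lost below $\alpha=1$ \cite{CWK}, and Claeys, Krasovsky and Minakov \cite{CKM} have found the large gap asymptotics in this range. The exact results rest on orthogonal polynomials. Weak confinement corresponds to an indeterminate moment problem, for which Krein's condition, $\int_1^\infty u(x)x^{-3/2}dx<\infty$ on the half line, is sufficient \cite{Akh}.

Another description of the mobility edge, due to Kravtsov and Lerner \cite{KL}, replaces the logarithmic repulsion by a power law. This model is now called a Riesz gas. On the half line it has the Boltzmann weight ${\rm e}^{-W}$, where
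\[
W=\sum_{j=1}^N u(x_j)+\sum_{i<j}g(x_j-x_i),\qquad g(x)=|x|^{-\ga},\quad 0<\ga<1,
\tag{1}
\]
and $0\le x_1<\dots<x_N$. Any other fixed temperature is reduced to this one by rescaling $x$ and $u$. Let $E_N(a)$ be the probability that $(0,a)$ contains no particle. Chen and Manning \cite{CM} computed $E_N(a)$ in the continuum approximation for $u=x$ and $u=x^2$. In both cases they found ${\rm e}^{-\cS}$, with $\cS$ proportional to $a$ times a power of $N$. They traced this to the common singularity of the two continuum densities at the wall, and remarked that a much weaker potential might give another law.

We ask exactly which potentials give ${\rm e}^{-\cS}$ for the particle system itself, and what happens for the others. Riesz gases at a wall have since been studied in \cite{Keth,BLY,Wall}. Rigorous local laws are known on the circle \cite{Bou} and in the bulk of a gas whose potential is scaled with $N$ \cite{PS}. We know of no result for a fixed weak potential. There are no orthogonal polynomials here, and one has to control a bounded number of particles near the wall, while the errors in the free energy grow with $N$.

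Call $u$ {\it admissible} if it is nondecreasing, absolutely continuous on compact subintervals of $[0,\infty)$, and satisfies $u(0)=0$ and $\int_0^\infty{\rm e}^{-u}<\infty$. Then $u_a(x):=u(a+x)-u(a)$ is also admissible. Let $P_N(a)$ be the one-particle density at the origin for the potential $u_a$, that is, the pressure on a wall placed at $a$. The density of $x_1$ at $a$ is $P_N(a)E_N(a)$, so
\[
E_N(a)=\exp\Big[-\int_0^aP_N(t)\,dt\Big].
\tag{2}
\]
We write $P_N=P_N(0)$ and, with ${\rm B}$ the beta function,
\[
\theta:=\frac{1-\ga}{2},\qquad \lambda:=\frac{\pi}{\sin\pi\theta},\qquad
\kappa:=\frac{{\rm B}(\theta,\ga)}{2\lambda^2}
=\frac{\Gamma(\ga)\cos(\pi\ga/2)}{2\pi\,\Gamma^2\big(\frac{1+\ga}{2}\big)}.
\tag{3}
\]
The answer is decided by the integral
\[
{\cal I}[u]:=\int_1^\infty\frac{u(x)}{x^{1+\theta}}\,dx ,
\tag{4}
\]
which converges if and only if $\int_1^\infty u'(x)x^{-\theta}dx$ does.

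\medskip\noindent{\bf Theorem 1.} {\it Let $u$ be admissible.

(i) If ${\cal I}[u]=\infty$, then $P_N\to\infty$ and $E_N(\cS/P_N)\to{\rm e}^{-\cS}$ uniformly in $\cS\ge0$.

(ii) If ${\cal I}[u]<\infty$, then $P_N(a)$ increases to a locally bounded function $P_\infty(a)$, and $E_N(a)$ decreases to $E_\infty(a)=\exp[-\int_0^aP_\infty]>0$. Without rescaling, $(x_1,x_2,\dots)$ converges in finite-dimensional distributions to an infinite, locally finite configuration. There are no constants $c_N>0$ for which $E_N(\cS/c_N)\to{\rm e}^{-\cS}$ for all $\cS$.}

\medskip\noindent{\bf Theorem 2.} {\it Let $u$ be admissible and concave, with $xu'(x)$ nondecreasing and unbounded.

(i) Suppose ${\cal I}[u]=\infty$. Put $v'(x)=\min\{u'(x),u'(1)\}$ and define $b=b_N$ by
\[
N=\frac1{\ga\lambda}\int_0^b v'(x)\,x^{1-\theta}(b-x)^{-\theta}dx .
\tag{5}
\]
Then, as $N\to\infty$,
\[
P_N\sim\kappa\Big[\int_0^b v'(x)\,x^{-\theta}(1-x/b)^{-\theta}dx\Big]^2 .
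\tag{6}
\]

(ii) Suppose ${\cal I}[u]<\infty$, and put ${\cal D}(a)=\int_a^\infty u'(x)(x-a)^{-\theta}dx$. Then, as $a\to\infty$,}
\[
P_\infty(a)\sim\kappa\,{\cal D}(a)^2,\qquad
-\ln E_\infty(a)\sim\kappa\int_1^a{\cal D}(t)^2dt .
\tag{7}
\]

For $u=x^\alpha$ the threshold is therefore $\alpha=(1-\ga)/2$. At the threshold $\cS$ is proportional to $a\ln^2N$, and below it $-\ln E_\infty(a)$ grows like $a^{2\alpha+\ga}$.

The main step is to show that pinning a particle at $x$ changes the mean number of other particles in any interval ending at $x$ by at most one. This makes the mean field equation true at every point, with an error controlled by $P_N$. Several ingredients are standard. These are total positivity for ordered repelling particles \cite{KR}, the contact identity for the pressure \cite{HBL}, and the representation of continuum densities as mixtures of equilibrium measures \cite{BR}. Maximum principles have been applied to Coulomb gases at positive temperature by Thoma \cite{Tho}.

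\head{Mean field equation for a finite number of particles}

Let $u$ be admissible and $N\ge2$. Averages are denoted by $\av{\cdot}_N$, or simply $\av{\cdot}$. We write $\rho=\rho_N$ for the one-particle density and $P=P_N$. We also write $n(I)$ for the number of particles in $I$, and
\[
\Sigma f=\sum_jf(x_j),\qquad \Phi(x)=\sum_jg(x-x_j),\qquad K\mu=g*\mu .
\]
Constants $C$ depend only on $\ga$ unless we say otherwise.

Let $Z_N$ be the integral of ${\rm e}^{-W}$ over ordered configurations, and let $A=\ln(Z_{N-1}/Z_N)$ be the chemical potential. Then
\[
\rho(x)={\rm e}^{A-u(x)}\av{{\rm e}^{-\Phi(x)}}_{N-1},
\tag{8}
\]
which is positive and continuous on $[0,\infty)$. Let $\av{\cdot}^x$ be the law of the other $N-1$ particles when one is pinned at $x$. It is the $(N-1)$-particle law reweighted by ${\rm e}^{-\Phi(x)}$, and it is continuous in $x$ in total variation. Since $\av{{\rm e}^{\Phi(x)}}^x=1/\av{{\rm e}^{-\Phi(x)}}_{N-1}$, two uses of Jensen's inequality give
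\[
\av{\Phi(x)}^x\ \le\ A-u(x)-\ln\rho(x)\ \le\ K\rho_{N-1}(x),\qquad x\ge0 .
\tag{9}
\]

Next let $\chi$ be bounded and Lipschitz, and integrate $\sum_j\partial_j[\chi(x_j){\rm e}^{-W}]$ over $[a,\infty)^N$. This is legitimate because $u'{\rm e}^{-u}$ is integrable and ${\rm e}^{-g}$ is Lipschitz. We obtain
\[
-\chi(a)E_N'(a)=\av{Q_\chi\,1_{\{x_1>a\}}},
\tag{10}
\]
where
\[
Q_\chi:=\Sigma(u'\chi-\chi')+\ga\sum_{i<j}\frac{\chi(x_i)-\chi(x_j)}{x_j-x_i}\,g(x_j-x_i).
\tag{11}
\]
Set $a=0$. Take first $\chi=1$, and then $\chi(x)=|I\cap[0,x]|$ for a bounded interval $I\subset[0,\infty)$. In the second case all pair terms have the same sign, and we keep those with both particles in $I$. This gives
\[
P=\int_0^\infty u'\rho,\qquad
\int_I\rho+\frac{\ga}{2|I|^{\ga}}\av{n(I)(n(I)-1)}\le P|I| .
\tag{12}
\]
Since $1+\ga=2(1-\theta)$, it follows that
\[
\rho\le P,\qquad \int_I\rho\le1+C\sqrt P\,|I|^{1-\theta}.
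\tag{13}
\]

We now show that the two outer averages in Eq.~(9) are taken in nearly the same state. We use the FKG inequality in the following form \cite{FKG,KR}. Suppose a probability density $p$, relative to a product measure on a finite product of Borel subsets of $[-\infty,\infty]$, satisfies the lattice condition $p(y\vee y')p(y\wedge y')\ge p(y)p(y')$. Then bounded increasing functions are nonnegatively correlated. The lattice condition is preserved under products.

\medskip\noindent{\bf Lemma 1.} {\it For each $k$ the vector $(x_1,\dots,x_k)$ decreases stochastically with $N$, and $P_N(a)$ is nondecreasing in $N$. Let $f$ be continuous, and let $\|f\|_{BV}$ be the sum of its supremum norm and its total variation on $[0,\infty)$. Then for every $x\ge0$ any two of the numbers
\[
\av{\Sigma f}_N,\qquad\av{\Sigma f}_{N-1},\qquad\av{\Sigma f}^x
\tag{14}
\]
differ by at most $3\|f\|_{BV}$.}

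\medskip\noindent{\it Proof.} Put $q(y,y')=1_{\{y<y'\}}{\rm e}^{-g(y'-y)}$. It is a log-concave function of $y'-y$, so it satisfies the lattice condition. Hence so does the density of the ordered particles.

Integrating out the last of $N$ particles reweights the $(N-1)$-particle law by a bounded decreasing function. Integrating out the first reweights it by a bounded increasing function. By FKG, the $(N-1)$-particle law lies stochastically between the laws of $(x_1,\dots,x_{N-1})$ and $(x_2,\dots,x_N)$. Thus $E_N\le E_{N-1}$, and differentiation at $0$ gives $P_N\ge P_{N-1}$. The same applies to $u_a$. We also get $0\le\int_0^y(\rho_N-\rho_{N-1})\le1$ for all $y$. After an integration by parts, the first two numbers in Eq.~(14) differ by at most $\|f\|_{BV}$.

Now fix $x>0$ and label the particles starting from $x$. Let $y_0,y_{-1},\dots,y_{1-N}$ list those to the left of $x$ in decreasing order, completed with entries $-\infty$. Let $y_1,\dots,y_N$ list those to the right in increasing order, completed with entries $+\infty$. Give each coordinate the measure ${\rm e}^{-u(y)}dy$ on its side of $x$, plus a unit atom at its infinite value. Extend $q$ by $q(-\infty,\cdot)=q(\cdot,+\infty)=1$, and by $0$ at the remaining infinite arguments. The density of $(y_j)$ is then proportional to
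\[
\prod_{i<j}q(y_i,y_j)\ \prod_{j=1}^N 1\{\,y_{j-N}>-\infty\iff y_j=+\infty\,\},
\]
where the second product says that there are exactly $N$ particles.

Each factor of the second product is the indicator of a sublattice. For the first product we need
\[
q(y,y')\,q(z,z')\ge q(y,z')\,q(z,y')\qquad\mbox{for }y<z,\ y'<z'.
\]
We know this for finite arguments. If $y=-\infty$ or $z'=+\infty$, it follows because $q$ is nonincreasing in its first argument and nondecreasing in its second. If $y'=-\infty$ or $z=+\infty$, the right side is zero. So FKG holds in these coordinates as well.

Let $I_-$ be an interval with right end $x$, and $I_+$ one with left end $x$. Then $n(I_-)$ is an increasing function of $(y_j)$, and $n(I_+)$ is a decreasing one. Condition on the increasing event $y_0>x-\eps$ and let $\eps\to0$. The probability of two particles in $(x-\eps,x)$ is $O(\eps^2)$, so the law of the other particles tends to $\av{\cdot}^x$. Hence
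\[
1+\av{n(I_-)}^x\ge\av{n(I_-)},\qquad \av{n(I_+)}^x\le\av{n(I_+)} .
\]
The decreasing event $y_1<x+\eps$ gives the same inequalities with $I_-$ and $I_+$ exchanged. Therefore $0\le\av{n(I_\pm)}-\av{n(I_\pm)}^x\le1$. Integrating by parts on each side of $x$, we find that the first and third numbers in Eq.~(14) differ by at most $2\|f\|_{BV}$. The case $x=0$ follows by continuity. $\Box$

\medskip
To apply Lemma 1 we must smooth $g$. Choose any $\bar P\ge P$, extend $\rho$ by zero to $x<0$, and put
\[
\ell:=\bar P^{-\frac1{1+\ga}},\qquad g_\ell(x):=(\ell+|x|)^{-\ga},\qquad
\bar\rho(x):=\frac1\ell\int_{x-\ell}^x\rho,\qquad h:=A-K\bar\rho .
\]
By Eq.~(13) and $P_{N-1}\le P$, both $\mu=\rho_N$ and $\mu=\rho_{N-1}$ give mass at most $C$ to any interval of length $\ell$. If $J$ is such an interval and $x\in J$, then $g_\ell(x-y)$ differs from the average of $g(z-y)$ over $z\in J$ by at most $C\ell^{-\ga}(1+|x-y|/\ell)^{-1-\ga}$. Consequently
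\[
\Big|(g_\ell*\mu)(x)-\frac1\ell\int_JK\mu\Big|\le C\ell^{-\ga}.
\tag{15}
\]
In the continuum approximation one has $h=u$ on the support of the gas. The next lemma is its rigorous substitute.

\medskip\noindent{\bf Lemma 2.} {\it Let $r(x):=\av{\sum_j(g-g_\ell)(x-x_j)}^x\ge0$. For $x\ge0$ and $x\le x'\le x+\ell$,}
\[
u(x)+\ln\rho(x)+r(x)-C\ell^{-\ga}\le h(x')\le u(x)+u(\ell)+\ln P+C\ell^{-\ga}.
\tag{16}
\]

\noindent{\it Proof.} Let $f=g_\ell(x-\cdot)$, so that $\|f\|_{BV}\le3\ell^{-\ga}$. By Lemma 1, and Eq.~(15) with $J=[x'-\ell,x']$, each number in Eq.~(14) equals $K\bar\rho(x')+O(\ell^{-\ga})$. Since $\av{\Phi(x)}^x=\av{\Sigma f}^x+r(x)$, the left inequality of Eq.~(9) gives the lower bound.

For the upper bound, average the right inequality of Eq.~(9) over $J=[x-\ell,x]$, or over $J=[0,\ell]$ if $x<\ell$. On $J$ we have $u\le u(x)+u(\ell)$ and $\rho\le P$. Now apply Eq.~(15) to $\rho_{N-1}$. $\Box$

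\medskip
The lower bound is useless where $\rho$ is very small, so we shall discard that region. Given a positive function $\eta$ on $[0,\infty)$, let $G=\{\rho\ge\eta\}$, and form $\bar\rho_G$ from $\rho1_G$ as $\bar\rho$ was formed from $\rho$. This measure has finite energy, is carried by $G+[0,\ell]$, and satisfies
\[
K\bar\rho_G\le K\bar\rho\le K\bar\rho_G+\sup K\eta,\qquad \int\bar\rho_G\ge N-\int\eta .
\tag{17}
\]

\head{Pressure at the wall}

We need three classical facts. The first is the domination principle. Let $\mu,\nu$ be positive measures, with $\mu$ of finite energy, and let $c\ge0$. If $K\mu\le K\nu+c$ holds $\mu$-almost everywhere, then it holds everywhere. This is \cite[Theorem 1.29]{Lan}, with $g$ regarded as the Riesz kernel of order $2-\ga$ in the plane. If $c=0$ and both measures are carried by $[0,\infty)$, it follows that the mass of $\mu$ is at most that of $\nu$, because $t^\ga K\mu(-t)$ tends to the mass of $\mu$.

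The second is the equilibrium potential of an interval \cite{Lan,BGR}. The density $\varrho_b(x)=\lambda^{-1}[x(b-x)]^{-\theta}$ on $(0,b)$ has mass $b^\ga/(\ga{\rm B}(\theta,\ga))$, and
\[
T_b(x):=1-K\varrho_b(x)=\frac1{{\rm B}(\theta,\ga)}\int_0^{{\rm dist}(x,[0,b])/b}[\tau(1+\tau)]^{\theta-1}d\tau .
\tag{18}
\]

The third follows from $K\varrho_1=1$ on $[0,1]$ by the substitution $y\mapsto y/(t+y)$. For $t>0$, the probability density $\omega_t(y)=\lambda^{-1}(t/y)^\theta(t+y)^{-1}$ on $(0,\infty)$ satisfies
\[
K\omega_t(x)=g(x+t),\qquad x\ge0 .
\tag{19}
\]

\noindent{\bf Lemma 3.} {\it Let $u$ be admissible.

(a) If $t\ge1$ and $\int u\,\omega_t\le\Lambda t^{-\ga}$, then $P_N\le C(\ga,\Lambda)/t$ for all $N$.

(b) If $P_N$ is bounded, then ${\cal I}[u]<\infty$.}

\medskip\noindent{\it Proof.} (a) Integrate the right inequality of Eq.~(9) against $\omega_t$, using Eq.~(19) and $\rho\le P$. This gives
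\[
\av{\Phi(-t)}_{N-1}\ge A-\ln P-\Lambda t^{-\ga}.
\]
The left inequality at $x=0$ reads $\av{\Phi(0)}^0\le A-\ln P$. Subtracting, and using Lemma 1 with $f=g(\cdot+t)$, we eliminate both $A$ and $P$:
\[
\av{\Delta}^0\le(\Lambda+6)t^{-\ga},\qquad
\Delta:=\Phi(0)-\Phi(-t)=\sum_j[g(x_j)-g(x_j+t)] .
\tag{20}
\]
All terms of $\Delta$ are positive. With $\av{\cdot}^0$-probability at least $1/2$ we have $\Delta\le2(\Lambda+6)t^{-\ga}$. On this event every $x_j\ge2\delta t$, where $2\delta=(2\Lambda+13)^{-1/\ga}$. For $0\le x\le\delta t$ we then have
\[
g(x_j-x)-g(x_j)\le t|g'(x_j/2)|,\qquad g(x_j)-g(x_j+t)\ge t|g'(x_j+t)|,
\]
and so $\Phi(x)-\Phi(0)\le(2+1/\delta)^{1+\ga}\Delta$. Also $u(x)\le u(t)\le C\int u\,\omega_t\le C\Lambda$. The density of the first particle is
\[
-E_N'(x)=P\,{\rm e}^{-u(x)}\av{1_{\{n([0,x])=0\}}{\rm e}^{\Phi(0)-\Phi(x)}}^0 .
\]
It is therefore at least $P/C(\ga,\Lambda)$ on $[0,\delta t]$. Its integral is at most one, which proves (a).

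(b) Take $\bar P=\sup_NP_N$, so that $\ell$ is fixed. In this part constants may depend on $u$. Since ${\rm e}^{-u}$ is monotone and integrable, ${\rm e}^{-u(x)}\le C/(1+x)$. Hence $\eta={\rm e}^{-(1-\ga/2)u}$ has a bounded potential. For $X>0$ put
\[
\sig=\frac\ga2\int_0^X\varrho_{y+\ell}\,du(y),\qquad
H=\frac\ga2\int_0^XT_{y+\ell}\,du(y)=\frac\ga2u(X)-K\sig .
\]
If $x\in G$ and $x\le x'\le x+\ell$, then Eqs.~(18) and (16) give $H(x')\le\frac\ga2u(x)\le h(x')+C$. Thus
\[
K\bar\rho_G\le K\sig+A-\frac\ga2u(X)+C\qquad\bar\rho_G\mbox{-almost everywhere.}
\]
By Eq.~(8), $N\le{\rm e}^A\int{\rm e}^{-u}$, so the constant on the right is positive for large $N$. The domination principle and Eq.~(17) now give $H\le h+C$ on the whole line, with $C$ independent of $X$ and $N$.

By Eq.~(16) and $\bar\rho\le\bar P$,
\[
h(-1)\le h(0)+\bar P\int_0^\infty[g(y)-g(y+1)]\,dy\le C .
\]
So $H(-1)$ is bounded uniformly in $X$. Since $T_b(-1)\ge b^{-\theta}/C$ for $b\ge1$, we conclude that $\int_1^\infty y^{-\theta}du(y)<\infty$. $\Box$

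\head{Gap formation probability in the thermodynamic limit}

We now prove Theorem 1. Suppose first that ${\cal I}[u]=\infty$. By Lemmas 1 and 3(b), $P\to\infty$. Take $\bar P=P$ and $\chi(x)=1/(1+x)$. The difference quotient in Eq.~(11) then factorizes:
\[
Q_\chi=\Sigma(u'\chi+\chi^2)+\ga\sum_{i<j}\chi(x_i)\chi(x_j)g(x_j-x_i),\qquad\av{Q_\chi}=P .
\]
We show that the fluctuations of $Q_\chi$ are negligible.

Summing Eq.~(13) over dyadic intervals, with the Cauchy--Schwarz inequality for the second integral, gives
\[
\int\chi\rho\le CP^{1/2},\qquad\int\chi\sqrt\rho\le CP^{1/4}.
\tag{21}
\]
Because $\ga<1$, we have $\ell^{-\ga}=P^{\ga/(1+\ga)}=o(P^{1/2})$, and hence $\ell^{-\ga}\int\chi\rho=o(P)$. For fixed $X$ and any $M$,
\[
\int_0^Xu'\rho\le P\int_0^Xu'1_{\{u'>M\}}+M\int_0^X\rho .
\]
Letting $N\to\infty$ and then $M\to\infty$, we find
\[
\int_0^Xu'\rho=o(P).
\tag{22}
\]
By Eq.~(12), $\int_X^\infty u'\chi\rho\le P/(1+X)$. Therefore $\av{\Sigma(u'\chi+\chi^2)}=o(P)$.

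Comparing the two sides of Eq.~(16) gives $r\le\ln(P/\rho)+u(\ell)+C\ell^{-\ga}$. Since $\ln z\le\sqrt z$, Eq.~(21) yields
\[
\Big\langle\sum_{i\ne j}\chi(x_i)\chi(x_j)(g-g_\ell)(x_i-x_j)\Big\rangle
\le\int\chi\rho\,r\le CP^{3/4}+o(P).
\]
The kernel $g_\ell$ is positive definite, by P\'olya's criterion. Write $\|\nu\|^2=\iint g_\ell(x-y)\,d\nu(x)\,d\nu(y)$, and let $\nu=\sum_j\chi(x_j)\delta_{x_j}$. The diagonal terms of $\|\nu\|^2$ have mean $\ell^{-\ga}\int\chi^2\rho=o(P)$. We have thus shown that
\[
\Big\langle\Big|Q_\chi-\frac\ga2\|\nu\|^2\Big|\Big\rangle=o(P).
\tag{23}
\]
The functions $f_x(y)=\chi(y)g_\ell(x-y)$ satisfy $\|f_x\|_{BV}\le C\ell^{-\ga}$. By Lemma 1,
\[
\big\langle\|\nu-\av\nu\|^2\big\rangle
=\ell^{-\ga}\int\chi^2\rho+\int\chi(x)\rho(x)\big[\av{\Sigma f_x}^x-\av{\Sigma f_x}\big]dx=o(P).
\tag{24}
\]
Eqs.~(23) and (24) give first $\frac\ga2\|\av\nu\|^2=P+o(P)$, and then, by the Cauchy--Schwarz inequality, $\av{|Q_\chi-P|}=o(P)$.

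Eq.~(10) now says that $\chi(a)E_N'(a)+PE_N(a)=o(P)$, uniformly in $a$. Put $e_N(\cS)=E_N(\cS/P)$. Then $e_N(0)=1$, and $|e_N'|\le1$ because $\rho\le P$. Hence $e_N'+e_N\to0$ uniformly on bounded intervals, and so $e_N(\cS)\to{\rm e}^{-\cS}$ there. By monotonicity the convergence is uniform on $[0,\infty)$. This proves part (i).

Now suppose that ${\cal I}[u]<\infty$. Then $\int u_a\omega_1$ is locally bounded in $a$. By Lemma 3(a), $P_N(a)$ is locally bounded, uniformly in $N$. The statements about $P_\infty$ and $E_\infty$ follow from Lemma 1, Eq.~(2) and monotone convergence. For each $k$ the vectors $(x_1,\dots,x_k)$ are nonnegative and stochastically decreasing, so they converge in law. In the limit the mean number of particles in $[0,t)$ is at most $tP_\infty(0)$, so the configuration is locally finite.

The limit of $x_1$ lies in $(0,\infty)$ almost surely. If $E_N(\cS/c_N)\to{\rm e}^{-\cS}$, then $c_N$ must stay away from $0$ and $\infty$. Along a subsequence $c_N\to c>0$, and then $P_\infty(a)=c$ for almost every $a$. On the other hand,
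\[
\frac1X\int_0^Xu_a(y)\,da\le\min\{1,y/X\}\,u(X+y).
\]
For fixed $t\ge1$ and $X\to\infty$ this gives
\[
\frac1X\int_0^Xda\int u_a\omega_t
\le Ct^\theta\Big[X^{-\theta}u(2X)+\int_X^\infty\frac{u(2y)}{y^{1+\theta}}dy\Big]\to0 .
\]
So $\int u_a\omega_t\le t^{-\ga}$ for a set of $a$ of positive measure. On this set $P_\infty(a)\le C/t$, by Lemma 3(a). As $t$ is arbitrary, $c=0$, a contradiction. Theorem 1 is proved.

\head{The scaling variable and the probability of a large gap}

Call a potential $v$ {\it regular} if $v(0)=0$, if $v'$ is positive, bounded and nonincreasing, and if $xv'(x)$ is nondecreasing. We first solve the continuum problem for such a potential. This is the one-interval equation treated in \cite{CM}, but we need the solution in a form which displays its positivity. Put
\[
F(b)=\int_0^b\frac{v'(x)\,x^{1-\theta}}{(b-x)^{\theta}}dx,\qquad
D(b)=\int_0^b\frac{v'(x)\,x^{-\theta}}{(1-x/b)^{\theta}}dx .
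\]
The substitution $x=b\tau$ shows that $F(b)/b^\ga$ is nondecreasing, and that $F(b)/b^{1+\ga}$ is bounded and nonincreasing. So $F$ is locally Lipschitz and increases strictly from $0$ to $\infty$. The measure $dm(y)=\lambda^{-1}{\rm B}(\theta,\ga)\,y^{-\ga}dF(y)$ is positive and has a bounded density. Define $b$ by Eq.~(5), that is, by $F(b)=\ga\lambda N$. With $m_b=m([0,b])$, set
\[
\sig=\int_0^b\varrho_y\,dm(y),\qquad H=\int_0^bT_y\,dm(y)=m_b-K\sig .
\tag{25}
\]
The mass of $\sig$ is $N$. By Eq.~(18) and Abel's inversion formula, for $x>0$,
\[
\frac d{dx}\int_0^\infty T_y(x)\,dm(y)=\frac{x^{\theta-1}}\lambda\int_0^x(x-y)^{\theta-1}dF(y)=v'(x).
\]
Hence $H=v$ on $[0,b]$ and $H\le v$ on $[0,\infty)$, so $\sig$ is the continuum density.

An integration by parts, together with
\[
(1-\theta)\int_x^by^{\theta-2}(y-x)^{-\theta}dy=x^{-1}(1-x/b)^{1-\theta},
\]
shows that $\int_0^by^{\theta-1}dF(y)=D(b)$ for every $b$. Thus $y^{-\theta}dm=2\kappa\lambda\,dD$. We also have $\int v'\varrho_y=\lambda^{-1}y^{-\theta}D(y)$ and $T_y(x)\le C(|x|/y)^\theta$. Writing $D=D(b)$, we conclude that
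\[
\int v'\,d\sig=\kappa D^2,\qquad 0\le H(x)\le CD|x|^\theta\quad(x\in{\mathbb R}).
\tag{26}
\]

\noindent{\bf Lemma 4.} {\it Let $u$ be admissible and $v$ regular. Let $0<\eps<1$, $R>0$ and $\Lambda\ge0$ be such that
\[
|u(x)-v(x)|\le\Lambda,\qquad 2\ln(1+x/R)\le\eps v(x)+\Lambda\qquad(x\ge0).
\]
Suppose that $N>\max\{1,R^\ga/\eps\}$ and $\bar P\ge\max\{P_N,R^{-2\theta}\}$, and put
\[
L=1+\Lambda+v(\ell)+\ell^{-\ga}+\ln(R^{2\theta}\bar P).
\]
Then}
\[
\Big|\int v'\rho-\kappa D^2\Big|\le C\Big[\eps D^2+v'(0)+L\int_0^bv'(x)\,x^{-2\theta}dx\Big].
\tag{27}
\]

\noindent{\it Proof.} Put $\tilde A=A+2\theta\ln R$ and $\tilde h=\tilde A-K\bar\rho$. By Eq.~(16), $\tilde h\le v+CL$ on $[0,\infty)$. So on $[0,b]$ we have $K\sig+c\le K\bar\rho$, with $c=\tilde A-m_b-CL$. If $c>0$, the domination principle applied to $\sig+c\varrho_b$ shows that this measure has mass at most $N$, which is false. So $c\le0$, and the principle gives $\tilde h\le H+CL$ on the whole line.

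For the opposite bound take $\eta(x)=R^{-2\theta}(1+x/R)^{-2}$, so that $K\eta\le C$ and $\int\eta=R^\ga$. By concavity $v(x+\ell)\le v(x)+v(\ell)$. Eq.~(16) then gives $\tilde h\ge(1-\eps)v-CL$ on $G+[0,\ell]$. Since $v\ge H$, on this set
\[
K\bar\rho_G\le(1-\eps)K\sig+c',\qquad c'=\tilde A-(1-\eps)m_b+CL .
\]
If $c'\le0$, comparison of masses gives $N-R^\ga\le(1-\eps)N$, which is false. So $c'>0$, and the inequality holds everywhere. With Eq.~(17), we have proved
\[
|\tilde h-H|\le\eps H+CL\qquad\mbox{on }{\mathbb R}.
\tag{28}
\]

It remains to pass from potentials to particle numbers. A Fourier transform shows that $1_{[0,x]}=Kk_x$ almost everywhere, where $k_x(y)$ is a constant depending on $\ga$ times
\[
{\rm sgn}(y)|y|^{-2\theta}-{\rm sgn}(y-x)|y-x|^{-2\theta}.
\]
This function is locally integrable, is $O(|y|^{-1-2\theta})$ at infinity, and has integral zero. By scaling, $\int|k_x|=Cx^\ga$ and $\int|k_x(y)||y|^\theta dy=Cx^{1-\theta}$. The potentials $K\bar\rho$ and $K\sig$ are bounded, so Fubini's theorem and Eqs.~(26) and (28) give
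\[
\Big|\int_0^x(\bar\rho-\sig)\Big|=\Big|\int k_x\,(H-\tilde h)\Big|
\le\Psi(x):=C\big(\eps Dx^{1-\theta}+Lx^\ga\big).
\]
For $x\ge b$ the left side is at most $\Psi(b)$, since both measures have mass $N$ and $\sig$ is carried by $[0,b]$. Moreover $0\le\int_0^x(\rho-\bar\rho)\le\int_{x-\ell}^x\rho\le C$. Integrating by parts against the positive measure $-dv'$, we obtain
\[
\Big|\int v'(\rho-\sig)\Big|\le\int_0^\infty\big[C+\Psi(\min\{x,b\})\big](-dv'(x))\le Cv'(0)+\int_0^bv'\Psi' .
\]
By Eq.~(26) this is Eq.~(27). $\Box$

\medskip
To prove Theorem 2(i), take $v$ as in its statement, with $v(0)=0$. This potential is regular, $u-v$ is bounded, and $v(x)/\ln x\to\infty$. So for any fixed $\eps$, Lemma 4 applies for large $N$ with $R=1$, a fixed $\Lambda$, and $\bar P=P+D^2$.

Since ${\cal I}[u]=\infty$, we have $D\ge\int_0^bv'x^{-\theta}dx\to\infty$, and hence $\int_0^bv'x^{-2\theta}dx=o(D)$. Also $L=o(\bar P^{1/2})$. By Eqs.~(12) and (22), $\int v'\rho=P+o(P)$. Eq.~(27) becomes
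\[
|P-\kappa D^2|\le C\eps D^2+o(P+D^2).
\]
As $\eps$ is arbitrary, Eq.~(6) follows.

To prove Theorem 2(ii), apply Lemma 4 to the gas with potential $u_a$, taking $v=u_a$. This potential is regular, because $xv'(x)$ is the product of $x/(a+x)$ and $(a+x)u'(a+x)$. Also $v(x)\ge au'(a)\ln(1+x/a)$. For large $a$ we may therefore take
\[
R=a,\qquad\Lambda=0,\qquad\eps=\frac2{au'(a)},\qquad\bar P=P_\infty(a)+{\cal D}(a)^2 .
\]
Indeed, $u'(2a)\ge u'(a)/2$ gives $au'(a)\le Ca^\theta{\cal D}(a)$, so that $M:=a^\theta\bar P^{1/2}$ tends to infinity with $a$.

Let $N\to\infty$ with $a$ fixed. Then $b\to\infty$ and $D(b)\to{\cal D}(a)$. To see this, use dominated convergence on $x<b/2$, and note that the range $x>b/2$ contributes at most $C\int_{b/4}^{b/2}v'x^{-\theta}dx\to0$. Splitting the integral at $x=a$ also shows that $\int_0^\infty v'x^{-2\theta}dx\le Ca^{-\theta}{\cal D}(a)\le C\bar P/M$. Eq.~(27) thus gives
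\[
|P_\infty(a)-\kappa{\cal D}(a)^2|\le C\big[\eps\bar P+u'(a)+\bar PL/M\big].
\]
Now let $a\to\infty$. Then $\eps\to0$, and $u'(a)\le CM/a=C\bar Pa^{-\ga}/M=o(\bar P)$. The terms of $L$ satisfy
\[
\ln(a^{2\theta}\bar P)=2\ln M,\qquad\ell^{-\ga}\le M^{\frac{2\ga}{1+\ga}},\qquad
v(\ell)\le u'(a)\ell\le CMa^{-\frac{2\ga}{1+\ga}},
\]
so $L=o(M)$. This proves the first relation in Eq.~(7). The second follows by integration, since ${\cal D}(a)^2\ge a^{-2\theta}$ for large $a$, which is not integrable at infinity. Theorem 2 is proved.

\medskip
As an illustration take $u(x)=x^\alpha$, $0<\alpha\le1$. For $\alpha>(1-\ga)/2$ the scaling variable is $\cS=aP_N$, with
\[
P_N\sim\kappa\,\alpha^2\,{\rm B}^2(\alpha-\theta,1-\theta)
\left[\frac{\ga\lambda N}{\alpha\,{\rm B}(\alpha+1-\theta,1-\theta)}\right]^{\frac{2\alpha+\ga-1}{\alpha+\ga}} .
\tag{29}
\]
At $\alpha=1$ the right side equals $N$, in agreement with \cite{CM} and with Eq.~(12). At $\alpha=(1-\ga)/2$ the law is still ${\rm e}^{-\cS}$, but
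\[
P_N\sim\kappa\Big(\frac{1-\ga}{1+\ga}\Big)^2\ln^2N .
\tag{30}
\]
For $\alpha<(1-\ga)/2$ no rescaling is needed, and the tail is a stretched exponential:
\[
-\ln E_\infty(a)\sim\frac{\Gamma(\ga)\cos(\pi\ga/2)}{2\pi(2\alpha+\ga)}
\left[\frac{\alpha\,\Gamma\big(\frac{1-\ga}2-\alpha\big)}{\Gamma(1-\alpha)}\right]^2a^{2\alpha+\ga},\qquad a\to\infty .
\tag{31}
\]
Every exponent strictly between $\ga$ and $1$ occurs, so the limiting law does depend on the potential. As a second example take $u(x)=4({\rm arsinh}\sqrt x)^2$, which grows like the $\ln^2x$ of \cite{MCIN}. Here Eq.~(7) gives
\[
-\ln E_\infty(a)\sim\frac{2{\rm B}(\theta,\ga)}{\ga}\,a^\ga\ln^2a .
\tag{32}
\]

These results confirm the expectation in \cite{CM} that weak potentials change the gap law. However, the singularity of the continuum density at the wall does not decide the matter. The potential $(1+x)^\alpha-1$ with $0<\alpha<\theta$ is regular, and by Eq.~(25) its continuum density behaves as $2\kappa Dx^{-\theta}$ at the wall. This is the same singularity as for $u=x$, yet the gap law is not exponential. Only the growth of $u$ at infinity matters.

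Nor is the law ${\rm e}^{-\cS}$ a sign of Poisson statistics. By Eq.~(12), the probability of two or more particles in $(0,\cS/P_N)$ is at most $\cS^{1+\ga}P_N^{-\ga}/\ga$, which tends to zero. The variable $\cS$ describes a single particle, held against the wall by the pressure of all the others.

Potentials growing like a multiple of $\ln x$ are covered by Theorem 1 when admissible, but not by Theorem 2. Their large gap behaviour is left open, as is the corresponding threshold for a gap in the middle of a gas on the whole line.

\end{document}
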